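\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Strong and Strong$^*$ Functional Detectability: Short Proofs
by a Scalar Recurrence, with Application to Unknown-Input Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of Darouach's criteria for
strong functional observability, strong functional detectability, and
strong$^*$ functional detectability of continuous-time linear
time-invariant systems, and of the associated observer existence theorem.
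Unknown inputs may enter both the dynamics and the measurements, and no
rank, controllability, or stability assumption is imposed. Each criterion
is shown to force a scalar recurrence on finite zero-output chains. One
application of a kernel inclusion turns this recurrence into a stable
differential equation for the functional. In the strong$^*$ case, the
coefficients of the same identity form an observer. The proofs need
neither Hautus's solvability theorems, nor the Smith form, nor minimal
realizations.
\end{abstract}

\section{Introduction}
Estimating a linear function $z=Lx$ of the state is a problem that goes
back to Luenberger \cite{Lue}. When some inputs are unknown, three
properties govern it. A vanishing output may force $z$ to vanish
(\emph{strong functional observability}, SFO), or force $z$ to decay
(\emph{strong functional detectability}, SFD), or a merely decaying output
may already force $z$ to decay (\emph{strong$^*$ functional
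detectability}, S$^*$FD).

Hautus \cite{Hau} showed that SFD and S$^*$FD amount to the solvability of
a matrix equation over the stable and the proper stable rational
functions, respectively, and that S$^*$FD is equivalent to the existence
of an observer. Kratz \cite{Kra} characterized strong observability by one
finite block matrix. Di Loreto and Eberard \cite{DE} obtained tests for
SFD and S$^*$FD in terms of invariant zeros and invariant subspaces. Their
proofs rest on Hautus's theorems, the Smith form, and solvability results
over principal ideal domains such as that of \cite{BH}.

Recently, Darouach \cite[Theorems~1--4]{Dar} gave rank criteria for all
three properties and related the last one to the Sylvester equations of an
observer. His proof for SFD first constructs an exact continuous-time
model of all zero-output trajectories. It then treats the reachable part
of this model by a resolvent expansion, treats the nonstable modes by a
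second construction, and concludes by variation of constants. For S$^*$FD,
both the equivalence with the rational equation and the sufficiency of the
rank criterion are drawn from \cite[Theorems~2.1, 3.2, and~3.8]{Hau}. The
observer is then obtained from a minimal realization.

This paper proves the four theorems, in the same generality, by one
argument. Let $(A_h,B_h,C_h)$ be the reduced matrices of \cite{Dar}. The
main observation is that each detectability criterion gives
\[
Lx_j=C_hA_h^j\eta_0,\qquad 0\leq j\leq n,
\]
along finite zero-output chains. Hence the vectors $Lx_j$ obey a scalar
recurrence with a Hurwitz polynomial. For SFD we use chains of length
$2n$. For S$^*$FD, subtracting two chains shows that length $n+1$ is
enough, and this shorter length is what makes the observer proper.
Stability and properness are thus obtained together, from a linear
equation between constant matrices. The continuous-time reduced model, the
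resolvent expansion, the three theorems of Hautus, and the minimal
realization all drop out. Only elementary linear algebra and basic facts
on linear differential equations are assumed.

Several ingredients are known. The subspace recursions below are classical
\cite{TSH}. The implication (1)$\Rightarrow$(2) of Theorem~\ref{thm:SFD}
is proved as in \cite{Dar}. Signals oscillating like $\sin t^2$ separate
SFD from S$^*$FD in examples of \cite{DE} and \cite{Dar}; here they prove
the general necessity statement. Lemma~\ref{lem:identity} is a parity
relation in the spirit of Chow and Willsky \cite{CW}. The companion-form
observer attached to such a relation is the one written, for systems
without unknown inputs, by Kravaris and Venkateswaran \cite{KV}; see also
\cite{Lue}. Finally, the proof of \cite[Lemma~6]{Dar} derives a recurrence
on chains from an observer already known to exist. We obtain the
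recurrence first and deduce the observer from it.

Throughout, $\col(\cdot)$ stacks its arguments, $\sigma(A)$ is the
spectrum of $A$, and $A_\lambda=A-\lambda I_n$. The matrix $G_\perp$ has
full row rank and kernel $\im G$. A polynomial is Hurwitz if all its roots
have negative real parts; this includes the constant $1$. The coefficient
of $s^j$ in a polynomial $\pi$ is written $\pi_j$. Statements involving
$\lambda\in\mathbb C$ are read over $\mathbb C$, and empty matrices are
allowed.

\section{Preliminaries}
Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu+Fd,\qquad y=Cx+Gd,\qquad z=Lx,
\end{equation}
on $t\geq0$, with real matrices, $x(t)\in\R^n$, and $z(t)\in\R^r$. The
unknown input $d$ is locally integrable, $x$ is locally absolutely
continuous, and equations containing $d$ hold almost everywhere. The known
input $u$ is zero unless it is displayed.

A \emph{$\lambda$-sequence of length $k$} consists of vectors
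$x_0,\ldots,x_k$ and $d_0,\ldots,d_{k-1}$ with
\[
x_{j+1}=A_\lambda x_j+Fd_j,\qquad 0\leq j<k.
\]
Its outputs are $y_j=Cx_j+Gd_j$, $0\leq j<k$. It is a
\emph{$\lambda$-chain} if all its outputs vanish. Without a prefix,
\emph{sequence} and \emph{chain} refer to $\lambda=0$ and real vectors.

Let $\mathcal X_k$ be the space of first vectors of chains of length $k$.
These spaces decrease from $\mathcal X_0=\R^n$, and
\[
\mathcal X_{k+1}=\{v:\ \exists\delta,\ Cv+G\delta=0,\
Av+F\delta\in\mathcal X_k\}.
\]
They are therefore constant as soon as two consecutive ones agree, so
$\mathcal X_{n+1}=\mathcal X_n$. Let the $w$ columns of $V$ be a basis of
$\mathcal X_n$, and let those of $D_h$ be a basis of
$\{\delta:G\delta=0,\ F\delta\in\im V\}$. Then there are matrices $K$,
$A_h$, $B_h$ such that
\begin{equation}\label{reduced}
\begin{aligned}
CV+GK&=0,& AV+FK&=VA_h,\\
GD_h&=0,& FD_h&=VB_h.
\end{aligned}
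\end{equation}
Fix any such choice and set
\[
C_h=LV,\qquad
\mathcal R_h=[\,B_h\ \ A_hB_h\ \cdots\ A_h^{w-1}B_h\,].
\]

We use two elementary facts.

\emph{Fact 1 (kernel inclusion).} For constant matrices $X$ and $Y$, the
conditions $\rank\col(X,Y)=\rank X$, $\ker X\subseteq\ker Y$, and
$Y=\Omega X$ for some $\Omega$ are equivalent.

\emph{Fact 2 (steering to zero).} Let $\tilde A$ have order at most $n$,
and let $\mathcal W$ be the reachable subspace of $(\tilde A,\tilde B)$,
that is, the smallest $\tilde A$-invariant subspace containing
$\im\tilde B$. Every $\eta_0\in\mathcal W+\ker(\tilde A-\lambda I)^n$ can
be driven to $\eta_n=0$ by
$\eta_{j+1}=(\tilde A-\lambda I)\eta_j+\tilde B\nu_j$. Indeed, shifting
$\tilde A$ by $\lambda I$ does not change $\mathcal W$. By the
Cayley--Hamilton theorem, the attainable values of $\eta_n$ thus form the
set $(\tilde A-\lambda I)^n\eta_0+\mathcal W=\mathcal W$.

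Two lemmas connect sequences with trajectories. The first serves for
necessity and the second for sufficiency.

\begin{lemma}\label{lem:trajectory}
Take a $\lambda$-sequence of length $m$ with $x_m=0$, and smooth scalar
functions $\phi_0,\ldots,\phi_{m-1}$ with $\dot\phi_0x_0=0$ and
$\dot\phi_j=\phi_{j-1}$ for $j\geq1$. Then
\begin{equation}\label{traj}
(x,d,y,z)(t)=e^{\lambda t}\sum_{j=0}^{m-1}\phi_j(t)\,(x_j,d_j,y_j,Lx_j)
\end{equation}
satisfies \eqref{sys}, and so do its real and imaginary parts.
\end{lemma}
\begin{proof}
The output equations are immediate. Since $\dot\phi_0x_0=0$ and $x_m=0$,
\[
\dot x-\lambda x=e^{\lambda t}\sum_{j=0}^{m-1}\phi_jx_{j+1}
=A_\lambda x+Fd.\qedhere
\]
\end{proof}

Put $\mathcal P(s)=[\,sI_n-A\ \ {-F}\,]$ and $\mathcal Q=[\,C\ \ G\,]$.

\begin{lemma}\label{lem:identity}
Let $\pi\neq0$ be a real polynomial of degree at most $k$ such that
$\sum_j\pi_jLx_j=0$ on every chain of length $k+1$. Then there are real
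polynomial matrices $\Psi$ and $\Phi$, with $\deg\Phi\leq k$, such that
\begin{equation}\label{identity}
\pi(s)[\,L\ \ 0\,]=\Psi(s)\mathcal P(s)+\Phi(s)\mathcal Q.
\end{equation}
Moreover, every trajectory of \eqref{sys} satisfies
$\pi(\frac{\mathrm d}{\mathrm dt})z=0$ on any open interval where $y=0$.
\end{lemma}
\begin{proof}
Regard $x_0,\ldots,x_k,d_0,\ldots,d_k$ as free variables. Put
$e_j=x_{j+1}-Ax_j-Fd_j$ for $j<k$ and $y_j=Cx_j+Gd_j$ for $j\leq k$. If
all $e_j$ and $y_j$ vanish, adjoining $x_{k+1}=Ax_k+Fd_k$ gives a chain of
length $k+1$. By Fact~1, there are constant matrices $\Psi_j,\Phi_j$ such
that, identically,
\begin{equation}\label{parity}
\sum_{j=0}^k\pi_jLx_j=\sum_{j=0}^{k-1}\Psi_je_j+\sum_{j=0}^k\Phi_jy_j.
\end{equation}
Substituting $x_j=s^jv$ and $d_j=s^j\delta$ gives \eqref{identity}, with
$\Psi=\sum\Psi_js^j$ and $\Phi=\sum\Phi_js^j$.

Now replace $s$ by $\frac{\mathrm d}{\mathrm dt}$ and apply
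\eqref{identity} to $\col(x,d)$ in the sense of distributions. The state
equation removes the term in $\Psi$ and leaves
$\pi(\frac{\mathrm d}{\mathrm dt})z=\Phi(\frac{\mathrm d}{\mathrm dt})y$.
Where $y=0$, this is a homogeneous equation with constant coefficients,
whose distributional solutions are the classical ones.
\end{proof}

\section{Criteria for SFO, SFD, and S$^*$FD}
The first two criteria use the following matrices from \cite{Dar}. Let
$\mathcal K_{(E,\Gamma)}(\lambda)$ have $n+1$ block columns and the block
rows
\[
[\,EA_\lambda^j\ \ EA_\lambda^{j-1}F\ \cdots\ EF\ \ \Gamma\ \ 0\
\cdots\ 0\,],\quad 0\leq j<n,
\]
the first being $[\,E\ \ \Gamma\ \ 0\ \cdots\ 0\,]$. Define
\[
\begin{aligned}
\mathcal T_n(\lambda)&=
\begin{bmatrix}
\mathcal K_{(C,G)}(\lambda)\\
[\,A_\lambda^n\ \ A_\lambda^{n-1}F\ \cdots\ F\,]
\end{bmatrix},\\
\mathcal F_n(\lambda)&=\mathcal K_{(L,0)}(\lambda).
\end{aligned}
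\]
Each vector $\chi=\col(x_0,d_0,\ldots,d_{n-1})$ determines one
$\lambda$-sequence of length $n$, and substitution gives
\begin{equation}\label{meaning}
\begin{aligned}
\mathcal T_n(\lambda)\chi&=\col(y_0,\ldots,y_{n-1},x_n),\\
\mathcal F_n(\lambda)\chi&=\col(Lx_0,\ldots,Lx_{n-1}).
\end{aligned}
\end{equation}

\subsection{Strong functional observability}
\begin{definition}
System \eqref{sys} is SFO if, for all trajectories and all $t_1>0$, $y=0$
on $[0,t_1]$ implies $z=0$ on $[0,t_1]$.
\end{definition}

\begin{thm}[{\cite[Theorem~1]{Dar}}]\label{thm:SFO}
System \eqref{sys} is SFO if and only if
\[
\rank\begin{bmatrix}\mathcal K_{(C,G)}(0)\\ [\,L\ \ 0\,]\end{bmatrix}
=\rank\mathcal K_{(C,G)}(0).
\]
\end{thm}
\begin{proof}
By Fact~1, the condition says that $Lx_0=0$ on every chain of length $n$,
that is, $LV=0$. If it holds, Lemma~\ref{lem:identity} with $\pi=1$ gives
SFO. Conversely, $x=Ve^{A_ht}\eta$, $d=Ke^{A_ht}\eta$ is a zero-output
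trajectory by \eqref{reduced}, so SFO gives $LV\eta=0$ for all $\eta$.
\end{proof}

\subsection{Strong functional detectability}
\begin{definition}
System \eqref{sys} is SFD if $z(t)\to0$ along every trajectory with $y=0$
on $[0,\infty)$.
\end{definition}

\begin{thm}[{\cite[Theorem~2]{Dar}}]\label{thm:SFD}
The following are equivalent:
\begin{enumerate}
\item System \eqref{sys} is SFD.
\item Whenever $\re\lambda\geq0$,
\[
\rank\begin{bmatrix}\mathcal T_n(\lambda)\\
\mathcal F_n(\lambda)\end{bmatrix}=\rank\mathcal T_n(\lambda).
\]
\item $C_h\mathcal R_h=0$, and each $\lambda\in\sigma(A_h)$ with
$\re\lambda\geq0$ and algebraic multiplicity $m_h(\lambda)$ satisfies
\[
\rank\begin{bmatrix}(A_h-\lambda I)^{m_h(\lambda)}\\C_h\end{bmatrix}
=\rank(A_h-\lambda I)^{m_h(\lambda)}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Fact~1 and \eqref{meaning}, statement (2) says that $L$ vanishes along
every $\lambda$-chain of length $n$ with $x_n=0$ and $\re\lambda\geq0$.
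Statement (3) says that $C_h$ vanishes on
$\im\mathcal R_h+\ker(A_h-\lambda I)^n$ whenever $\re\lambda\geq0$.

\emph{(1) $\Rightarrow$ (2).}
Apply Lemma~\ref{lem:trajectory} to such a chain with $\phi_j=t^j/j!$.
Then $y=0$, so $e^{\lambda t}\sum_jLx_j\,t^j/j!\to0$. As
$|e^{\lambda t}|\geq1$, every $Lx_j$ is zero.

\emph{(2) $\Rightarrow$ (3).}
Let $\re\lambda\geq0$ and
$\eta_0\in\im\mathcal R_h+\ker(A_h-\lambda I)^n$. Drive $\eta_0$ to
$\eta_n=0$ by Fact~2 for the pair $(A_h,B_h)$. By \eqref{reduced},
$x_j=V\eta_j$, $d_j=K\eta_j+D_h\nu_j$ is a $\lambda$-chain with $x_n=0$.
Hence $C_h\eta_0=Lx_0=0$.

\emph{(3) $\Rightarrow$ (1).}
Let $\rho$ be the monic factor of $\det(sI-A_h)$ that collects all its
roots with negative real part. The matrix $\rho(A_h)$ kills the stable
generalized eigenspaces of $A_h$ and preserves the others, on which $C_h$
vanishes. Thus
\begin{equation}\label{rho}
C_h\,\rho(A_h)=0.
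\end{equation}
In a chain of length $2n$, each of $x_0,\ldots,x_n$ starts a chain of
length $n$, so $x_j=V\eta_j$ for $j\leq n$. For $j<n$, \eqref{reduced}
gives
\[
G(d_j-K\eta_j)=0,\quad F(d_j-K\eta_j)=V(\eta_{j+1}-A_h\eta_j).
\]
Therefore $d_j-K\eta_j\in\im D_h$ and $\eta_{j+1}-A_h\eta_j\in\im B_h$.
It follows that $\eta_j-A_h^j\eta_0\in\im\mathcal R_h\subseteq\ker C_h$,
so
\begin{equation}\label{key}
Lx_j=C_hA_h^j\eta_0,\qquad0\leq j\leq n.
\end{equation}
By \eqref{rho}, $\sum_j\rho_jLx_j=0$. Lemma~\ref{lem:identity} now gives
$\rho(\frac{\mathrm d}{\mathrm dt})z=0$ whenever $y=0$. Since $\rho$ is
Hurwitz, $z(t)\to0$.
\end{proof}

\subsection{Strong$^*$ functional detectability}
\begin{definition}
System \eqref{sys} is S$^*$FD if $z(t)\to0$ along every trajectory with
$y(t)\to0$.
\end{definition}

Let $\mathcal S_0=\{0\}$ and
\[
\mathcal S_{j+1}=\{Av+F\delta:\ v\in\mathcal S_j,\ Cv+G\delta=0\}.
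\]
Thus $\mathcal S_j$ consists of the last vectors of the chains of length
$j$ with $x_0=0$. Let the columns of $V_\infty$ be a basis of
$\mathcal S_n$. The additional condition of \cite{Dar} is
\begin{equation}\label{rankinf}
\rank\begin{bmatrix}G_\perp CV_\infty\\LV_\infty\end{bmatrix}
=\rank(G_\perp CV_\infty).
\end{equation}
By Fact~1, it says that $Lv=0$ whenever $v\in\mathcal S_n$ and
$Cv\in\im G$. In other words, $Lx_n=0$ on every chain of length $n+1$ with
$x_0=0$. Such a chain can be delayed by prefixing zero steps and
truncating its end. Hence \eqref{rankinf} is equivalent to
\begin{equation}\label{causal}
\begin{gathered}
Lx_0=\cdots=Lx_n=0\\
\text{on every chain of length $n+1$ with $x_0=0$.}
\end{gathered}
\end{equation}
We include the observer equations in the next statement, since they close
the cycle of implications.

\begin{thm}[{\cite[Theorems~3 and~4]{Dar}}]\label{thm:star}
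The following are equivalent:
\begin{enumerate}
\item System \eqref{sys} is S$^*$FD.
\item System \eqref{sys} is SFD and \eqref{rankinf} holds.
\item There are real rational matrices $M$ and $\mathcal H$ without poles
in $\re s\geq0$, with $\mathcal H$ proper, such that
\begin{equation}\label{bezout}
M(s)\mathcal P(s)+\mathcal H(s)\mathcal Q=[\,L\ \ 0\,].
\end{equation}
\item There are real matrices $N,T,J,J_1,P,B_{\mathrm o}$, with $N$
Hurwitz and $(N,P)$ observable, such that $B_{\mathrm o}=TB$ and
\begin{equation}\label{sylvester}
\begin{aligned}
TA&=NT+JC,& TF&=JG,\\
L&=PT+J_1C,& J_1G&=0.
\end{aligned}
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
\emph{(1) $\Rightarrow$ (2).}
SFD is immediate. Suppose that a chain violates \eqref{causal}, and let
$k\leq n$ be the first index with $Lx_k\neq0$. Since $x_0=0$, the vector
$x_{n+1}$ lies in the reachable subspace of $(A,F)$. By Fact~2, the chain
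extends to a sequence of length $m=2n+1$ with $x_m=0$. Its outputs $y_j$
still vanish for $j\leq n$. With $\tau=t+1$, set
\[
\phi_j=\frac{\mathrm d^{m-j}}{\mathrm dt^{m-j}}
\bigl(\tau^{k-m}e^{\mathrm i\tau^2}\bigr),\qquad0\leq j<m.
\]
Each derivative is $e^{\mathrm i\tau^2}$ times a Laurent polynomial in
$\tau$, and differentiation multiplies the leading term by
$2\mathrm i\tau$. Hence $|\phi_j|\sim2^{m-j}\tau^{k-j}$ as $t\to\infty$.
Lemma~\ref{lem:trajectory} applies with $\lambda=0$, because $x_0=0$, and
gives
\[
y=\sum_{n<j<m}\phi_jy_j\to0,\qquad z=\phi_kLx_k+o(1)\not\to0.
\]
The real or the imaginary part of this trajectory contradicts (1).

\emph{(2) $\Rightarrow$ (3).}
By Theorem~\ref{thm:SFD} and its proof, \eqref{rho} holds. Let $\pi$ be a
real monic Hurwitz multiple of $\rho$ of degree $n$. Take any chain of
length $n+1$ and write $x_0=V\eta_0$. By \eqref{reduced},
$(VA_h^j\eta_0,\,KA_h^j\eta_0)$ is a chain with the same first vector.
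Applying \eqref{causal} to the difference of the two chains gives
\eqref{key}. Therefore
\[
\sum_{j=0}^n\pi_jLx_j=C_h\,\pi(A_h)\eta_0=0.
\]
Lemma~\ref{lem:identity} yields \eqref{identity} with
$\deg\Phi\leq n=\deg\pi$. Take $M=\Psi/\pi$ and $\mathcal H=\Phi/\pi$.

\emph{(3) $\Rightarrow$ (4).}
The matrix $M=(L-\mathcal HC)(sI_n-A)^{-1}$ is strictly proper. Write
$M=\Psi/\pi$ and $\mathcal H=\Phi/\pi$ with a real monic Hurwitz common
denominator $\pi$ of degree $k\geq1$, so that $\deg\Psi<k$ and
$\deg\Phi\leq k$. Then \eqref{identity} holds. With $\Psi_{-1}=\Psi_k=0$,
its coefficients read, for $0\leq j\leq k$,
\[
\pi_jL=\Psi_{j-1}-\Psi_jA+\Phi_jC,\qquad\Psi_jF=\Phi_jG.
\]
For $j=k$ this is $L=\Psi_{k-1}+\Phi_kC$ and $\Phi_kG=0$. Inserting these
in the equations with $j<k$ gives
\[
\begin{aligned}
\Psi_jA&=\Psi_{j-1}-\pi_j\Psi_{k-1}+(\Phi_j-\pi_j\Phi_k)C,\\
\Psi_jF&=(\Phi_j-\pi_j\Phi_k)G.
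\end{aligned}
\]
Together, these are the equations \eqref{sylvester} for
\begin{equation}\label{gains}
\begin{gathered}
N=\begin{bmatrix}
0&\cdots&0&-\pi_0I_r\\
I_r&&&-\pi_1I_r\\
&\ddots&&\vdots\\
&&I_r&-\pi_{k-1}I_r
\end{bmatrix},\quad
T=\begin{bmatrix}\Psi_0\\\Psi_1\\\vdots\\\Psi_{k-1}\end{bmatrix},\\
J=\col(\Phi_j-\pi_j\Phi_k)_{0\leq j<k},\\
J_1=\Phi_k,\qquad P=[\,0\ \cdots\ 0\ \ I_r\,].
\end{gathered}
\end{equation}
The pair $(N,P)$ is in observable companion form, and
$\det(sI-N)=\pi(s)^r$ is Hurwitz. Finally, set $B_{\mathrm o}=TB$.

\emph{(4) $\Rightarrow$ (1).}
By \eqref{sylvester}, $\zeta=Tx$ satisfies $\dot\zeta=N\zeta+Jy$ and
$z=P\zeta+J_1y$. Since $N$ is Hurwitz, $y\to0$ implies $\zeta\to0$, and
hence $z\to0$.
\end{proof}

\begin{remark}
Condition \eqref{causal} is the member of index $n$ in the family of
Toeplitz kernel inclusions of \cite[Lemma~13]{DE}. There, the family
characterizes proper solvability, and a ring-theoretic argument combines
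it with stable solvability. The subtraction of two chains in
(2)$\Rightarrow$(3) replaces both steps.
\end{remark}

\section{Observer Synthesis}
With the known input restored, the matrices of Theorem~\ref{thm:star}
define the observer
\begin{equation}\label{observer}
\dot\xi=N\xi+Jy+B_{\mathrm o}u,\qquad\hat z=P\xi+J_1y.
\end{equation}
By \eqref{sylvester}, its error is $\hat z-z=Pe^{Nt}(\xi(0)-Tx(0))$ for
all $u$ and $d$. The proof also specifies an order and a set of poles for
which the design is feasible. This order need not be minimal.

\begin{corollary}\label{cor:order}
Let \eqref{sys} be S$^*$FD, and let $\pi$ be any real monic Hurwitz
polynomial of degree $n$ divisible by $\rho$. Then \eqref{sylvester} has a
solution of order $nr$ with $(N,P)$ observable and $\det(sI-N)=\pi(s)^r$.
\end{corollary}
\begin{proof}
Use this $\pi$ in the steps (2)$\Rightarrow$(3)$\Rightarrow$(4) of
Theorem~\ref{thm:star}.
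\end{proof}

For an S$^*$FD system, the design thus consists of three steps.

\medskip\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item Compute $A_h$ from \eqref{reduced} and choose $\pi$ as in
Corollary~\ref{cor:order}.
\item Solve the linear identity \eqref{parity}, with $k=n$, for the
matrices $\Psi_j$ and $\Phi_j$.
\item Form the matrices \eqref{gains} and $B_{\mathrm o}=TB$.
\end{enumerate}

\section{Examples}
Two systems from \cite{Dar} show the role of the chain length.

\begin{example}
Let $\dot x=ax+d$, $y=x-d$, and $z=x$, with $a<-1$. Then $n=1$, $A_h=a+1$,
and $\pi(s)=s-a-1$. Identity \eqref{parity} reads
$x_1-(a+1)x_0=e_0-y_0$, so $\Psi_0=1$, $\Phi_0=-1$, and $\Phi_1=0$.
Formula \eqref{gains} gives the observer $\dot\xi=(a+1)\xi-y$,
$\hat z=\xi$.
\end{example}

\begin{example}
Let $A=\left[\begin{smallmatrix}-1&1\\0&-2\end{smallmatrix}\right]$,
$F=\col(0,1)$, $C=[\,1\ \ 0\,]$, $G=0$, and $L=[\,0\ \ 1\,]$. Every
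sequence of length $2$ satisfies $Lx_0=y_0+y_1$. Lemma~\ref{lem:identity}
applies with $\pi=1$ and $k=1$, so the system is SFO and SFD. Here
$k>\deg\pi$, and the resulting relation $z=y+\dot y$ is improper. Indeed,
$x_0=0$ and $(d_0,d_1,d_2)=(0,1,0)$ give a chain of length $3$ with
$Lx_2=1$. Thus \eqref{causal} fails and the system is not S$^*$FD.
\end{example}

\section{Conclusion}
The criteria of \cite{Dar} for SFO, SFD, and S$^*$FD, together with the
observer existence theorem, follow from two short lemmas. One turns finite
sequences into test trajectories. The other turns a scalar recurrence on
zero-output chains into a polynomial identity. A Hurwitz recurrence makes
the functional decay under zero output. If it already holds on chains
whose length exceeds its degree by one, the same identity supplies a
stable proper observer.

\end{document}
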